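# Adaptive Workers Save Communication Rounds in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether coordinate-wise adaptivity inside local updates can reduce communication. We study smooth convex problems whose gradient noise has independent coordinates with bounded fourth moments, a class on which adaptivity is useless in centralized optimization. Workers that estimate coordinate-wise variances attain linear speedup on $M$ machines with $M$ rounds. Workers that only combine gradients linearly need $M^{3/2}$ rounds, whatever the server computes. Both statements hold up to logarithms, for a large enough gradient budget. Without independence, we prove that coordinate-wise moment bounds allow no algorithm to beat the better of minibatch and single-machine training.

## 1 Introduction

Training on many machines is often limited by how frequently they can synchronize. We consider

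$$\min_{x\in\mathbb R^d} f(x)$$

with $M$ workers and $R$ communication rounds. In each round, every worker draws $K$ stochastic gradients of the same function $f$. We write $T=KR$.

Cheng and Glasgow (2025) proved that *Local* SGD with momentum and *Local* Adam can outperform their minibatch versions under coordinate-wise moment bounds on the noise. They left open whether adaptive local updates have any advantage over non-adaptive ones.

There are two obstacles to a convincing answer. First, the known advantages of adaptivity come from favorable geometry and are already present on one machine, so they say little about communication. Second, under bounded variance no algorithm improves, beyond logarithms, on the better of accelerated minibatch SGD and accelerated SGD on one worker (Woodworth et al., 2021).

We prove an advantage that appears only when adaptivity and local updates are used together. Let $f$ be convex and $L$-smooth, with noise level $\sigma$ and initial distance $D$.

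- **Adaptive workers (Theorem 1).** If the noise coordinates are independent and $K$ is large enough, they attain error $\tilde O\big(\frac{\sigma D}{\sqrt{MKR}}+\frac{\sigma D}{\sqrt K R}\big)$ in every dimension.
- **Non-adaptive workers (Theorem 2, our main result).** On the same class, they incur error $\Omega\big(\min\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt K R^{5/6}}\}\big)$. This holds for every server, including adaptive ones.
- **Dependent coordinates (Theorem 3).** Under the moment assumption of Cheng and Glasgow alone, the better of the two baselines remains optimal.

Call error $O(\sigma D\log T/\sqrt{MT})$ *linear speedup*. For constant $L,\sigma,D$ and $M^5\le T\le M^{O(1)}$, the theorems give the following round counts, up to logarithms.

| Noise coordinates | Algorithms | Rounds for linear speedup |
|---|---|---|
| possibly dependent | all | $\Theta((MT)^{1/4})$ |
| independent | any server, non-adaptive workers | $\Omega(M^{3/2})$ |
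| independent | adaptive workers | $O(M)$ |

The main technical device is an **objective that detects the variance pattern of fresh noise**. A worker cannot use a new descent direction without importing that noise, and the objective charges for it.

### 1.1 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and Section 5 explains the arguments. The appendices contain the full proofs.

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean. Powers, square roots, absolute values, positive parts, the product $\odot$ and the order $\preceq$ act on vectors coordinate by coordinate. The map $\mathrm{clip}(\cdot,\rho)$ truncates each coordinate to $[-\rho,\rho]$. We write $W_2$ for the quadratic Wasserstein distance. The symbol $\lesssim$ hides constants that depend only on the moment order $\alpha$ below, and $\tilde O$ also hides logarithms of $KR$.

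## 2 Related Work

**Benefits and limits of local updates.** Woodworth et al. (2020) showed that *Local* SGD can beat minibatch SGD, and Glasgow et al. (2022) determined its rate. Its drift term, which Cheng and Glasgow also obtain for momentum, equals $(LD^2/R)^{1/3}(\sigma D/\sqrt{KR})^{2/3}$. It is therefore never below both baselines. The general lower bound of Woodworth et al. (2021) uses rare, large gradients, so it does not cover noise with bounded higher moments.

The closest upper bound is that of Dahan et al. (2026), who also obtain a $1/(\sqrt KR)$ term. They assume smooth sample losses and evaluate each sample at two points. We use each sample once and assume no regularity of the noise in $x$, but we need independent coordinates.

**Advantages of adaptivity.** Duchi et al. (2011), Levy and Duchi (2019) and Jiang et al. (2024) establish centralized gains under non-Euclidean or imbalanced geometry. Reddi et al. (2021) place the adaptive optimizer at the server, while DiLoCo (Douillard et al., 2023) places it at the workers. Theorems 1 and 2 separate these two placements on a Euclidean class.

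**Ideas we use.** Our algorithm combines four known ingredients:

- proximal local steps (Li et al., 2020);
- outer Nesterov momentum (Douillard et al., 2023; Khaled et al., 2025);
- Langevin estimation of the gradient of local entropy (Chaudhari et al., 2017);
- reducing injected noise by the estimated gradient variance (Ahn et al., 2012; Vollmer et al., 2016; Das et al., 2023).

Novoselov et al. (2026) accelerate on surrogates defined by local steps, for quadratics or with sample reuse. Lemma B.3 is an enlargement inequality in the sense of Burachik et al. (1997). Our lower bounds start from the chain of Nemirovski (1994), smoothed by infimal convolution as in Guzmán and Nemirovski (2015).

## 3 Problem Setup

A query at $x$ returns a fresh random vector $g(x)$ with mean $\nabla f(x)$, whose law depends only on $x$. A worker knows all earlier rounds and its own answers in the current round. The output $\hat x$ may depend on all answers. This is the model of Woodworth et al. (2021).

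**Definition (Linear workers).** Fix a number $P$ independent of $d$. An algorithm has *linear workers* if, in each round:

1. The server sends each worker at most $P$ vectors, computed from the past by any randomized rule.
2. Every query lies in the span of those vectors and the worker's earlier answers in that round. The coefficients may depend arbitrarily on what the worker knows.

This is our meaning of non-adaptive workers. It covers local SGD, momentum, acceleration, control variates, norm clipping, scalar adaptive step sizes and isotropic noise injection, under any server optimizer. In particular, it covers FedAdam.

**Algorithm 1 (*Local* Variance Equalization).** The inputs are $x_0$, $\lambda>0$, the noise level $\sigma$ and a batch size $B\ge2$. Set

$$J=\lfloor K/B\rfloor,\qquad \eta=\frac{\log(16R)}{\lambda J},\qquad \theta=(1-\eta\lambda)^J,\qquad \gamma_r=\frac2{r+2},\qquad z_0=x_0 .$$

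For $r=0,\dots,R-1$:

1. Broadcast $y_r=(1-\gamma_r)x_r+\gamma_rz_r$. In the last round, broadcast $y_r=x_r$ instead.
2. Each worker starts at $w_0=y_r$. For $k=0,\dots,J-1$, it draws $B$ gradients at $w_k$ and computes their mean $\bar g$ and unbiased coordinate-wise sample variance $v$. With a fresh $Z\sim N(0,I)$, it sets
$$\tilde g=\bar g+\sqrt{(2\sigma^2/d-v)_+/B}\odot Z,\qquad w_{k+1}=w_k-\eta\big(\tilde g+\lambda(w_k-y_r)\big).$$
3. With $\bar w_J$ the average of the workers' last iterates, the server sets
$$\hat g_r=\frac{\lambda(y_r-\bar w_J)}{1-\theta},\qquad x_{r+1}=y_r-\frac{\hat g_r}{4\lambda},\qquad z_{r+1}=z_r-\frac{\hat g_r}{4\lambda\gamma_r}.$$

The output is the average of one worker's last-round iterates $w_0,\dots,w_{J-1}$, with weights proportional to $(1-\eta\lambda)^{-k}$.

Like Adam, the workers compute coordinate-wise second moments. They use them to equalize the noise, whereas Adam uses them to rescale the step.

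### 3.1 Assumptions

**Assumption 1 (Convexity and smoothness).** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer satisfies $\|x_0-x_*\|\le D$. Write $f_*=f(x_*)$.

**Assumption 2 (Coordinate-wise moments).** For a fixed $\alpha\ge4$ and all $x$,
$$\mathbb E|g(x)-\nabla f(x)|^\alpha\preceq(\sigma/\sqrt d)^\alpha .$$

**Assumption 3 (Independent coordinates).** For each $x$, the coordinates of $g(x)$ are independent.

Assumption 2 is the noise assumption of Cheng and Glasgow with equal bounds on all coordinates. It satisfies the balance condition in their main theorems. The actual variances are unknown and may change arbitrarily with $x$.

**Remark 1.** In high dimension, accelerated SGD (Lan, 2012) is minimax optimal on this class for a single worker, and also among methods without local steps. The deterministic terms follow from noiseless lower bounds (Woodworth et al., 2018). The statistical term is that of estimating a mean under isotropic Gaussian noise. So adaptivity alone gains nothing here.

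## 4 Main Results

### 4.1 Adaptive Workers

**Theorem 1.** Let Assumptions 1–3 hold. There is a universal constant $C_1$ with the following property. If $B$ is an integer with $2\le B\le\min\{M,R\}$ and
$$K\ge C_1B^2\big(\log R+L^2D^2/\sigma^2\big),$$
then Algorithm 1 with $\lambda=\sigma R^{3/2}\log(KR)/(D\sqrt{BK})$ satisfies
$$\mathbb Ef(\hat x)-f_*\lesssim\frac{\sigma D\log(KR)}{\sqrt{BKR}} .$$

Taking $B=\min\{M,R\}$ gives the rate in the introduction. Taking $B=R=M$ gives linear speedup.

The method also applies to weakly convex objectives, through the proximal viewpoint of Davis and Drusvyatskiy (2019). Let $f_\tau(x)=\min_y f(y)+\tau\|y-x\|^2$.

**Corollary 1 (Weakly convex).** Let $f$ be $L$-smooth and $\tau$-weakly convex, with $0<\tau\le L$ and $f(x_0)-\inf f\le\Delta$. Let Assumptions 2 and 3 hold, let $M,R\ge2$, and let $K\ge C_1(\min\{M,R\}^2+L/\tau)\log R$. Restarting Algorithm 1 yields a point with
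$$\mathbb E\|\nabla f_\tau(\hat x)\|^2=\tilde O\Big(\frac{\tau\Delta}{R}+\sqrt{\frac{\tau\Delta\sigma^2}{MKR}}+\frac{(\tau\Delta\sigma)^{2/3}}{K^{1/3}R^{2/3}}+\frac{\sigma^2}{KR\min\{M,R\}}\Big).$$

The Moreau-envelope bound of Cheng and Glasgow for *Local* Adam has $L$ in place of $\tau$ in the third term. Their bound holds with high probability and does not need independence.

### 4.2 Non-Adaptive Workers

**Theorem 2.** For all $M,K,R,P\ge1$ and $L,\sigma,D>0$, there is a dimension $d$ with the following property. For every algorithm with linear workers, some instance satisfying Assumptions 1–3 has
$$\mathbb Ef(\hat x)-f_*\gtrsim\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt K\,R^{5/6}}\Big\}.$$
The noise of this instance is Gaussian at every point.

For example, take $L=\sigma=D=1$, $M\ge R$ and $K=R^3$. Adaptive workers attain $\tilde O(R^{-5/2})$, while linear workers incur $\Omega(R^{-7/3})$. The second term equals $\sigma D/(\sqrt T R^{1/3})$, which gives the $M^{3/2}$ entry in the table.

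**Remark 2.** Under the conditions of Theorem 1, linear workers can attain $\tilde O(\sigma D/(B^{1/4}\sqrt{KR}))$; see Appendix B.1. For large $M$ and $K$, their best exponent of $R$ therefore lies between $3/4$ and $5/6$. We do not determine it.

### 4.3 Dependent Coordinates

**Theorem 3.** For all $M,K,R\ge1$ and $L,\sigma,D>0$, there is a dimension $d$ with the following property. For every algorithm, some instance with Gaussian noise satisfying Assumptions 1 and 2 has
$$\mathbb Ef(\hat x)-f_*\gtrsim\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{KR}}\Big\}.$$

Together with the standard bounds in Remark 1, this matches the better of the two accelerated baselines. Some condition beyond coordinate-wise moments is thus necessary for Theorem 1.

## 5 Proof Sketch

### 5.1 Contraction

A noisy solution of a proximal subproblem is inexact, and acceleration multiplies that inexactness by $R$ (Devolder et al., 2014). With isotropic Gaussian noise, however, the local steps approximate a Langevin diffusion. Its mean displacement is exactly proportional to the gradient of one fixed convex function $\Phi$, the local entropy. The difference between $\Phi$ and $f$ is then paid only once.

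Variance equalization makes the noise Gaussian up to a $1/B$ fraction of its variance. To handle the remainder, we couple a worker anchored at $y$ with a stationary diffusion anchored at an arbitrary second point.

### 5.2 Descent

The coupling shows that the mean displacement is almost monotone with respect to $\nabla\Phi$. Integrating along a segment makes it an approximate subgradient, at the cost of a logarithm. The accelerated potential argument then applies.

### 5.3 Detecting Fresh Noise

The hard function is a smoothed maximum of $R+1$ links. Link $i$ has a hidden descent direction and a hidden half of the coordinates. Its noise lives on that half, and the link penalizes excess mass there.

In one round a worker learns the direction with correlation $c$. At a point of unit norm, a step containing fresh noise of norm $a$ gains $O(ca)$ and pays $\Omega(a^2)$. The net gain is $O(c^2)$, so a slope difference of order $c^2$ hides the next link.

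These differences add up to $Rc^2$. They must stay below $1/c$, since steeper gradients would let the worker cancel its noise. This gives $c\asymp R^{-1/3}$ and error $c\,\sigma D/\sqrt{KR}$.

## 6 Conclusion

Coordinate-wise statistics computed during local updates can save a polynomial factor in communication, and no server optimizer can replace them.

Our guarantees are in expectation and assume global smoothness. We do not show that *Local* Adam itself attains the faster rate. The lower bounds use high dimension and general stochastic oracles, which need not be gradients of smooth sample losses. The exact exponent for linear workers remains open.

## Appendix A. Technical Lemmas

**Lemma A.1 (Rio, 2009).** Let $X_1,\dots,X_k$ be independent centered real random variables with total variance $V>0$. Then, for a universal constant $C$,
$$W_2^2\Big(\sum_jX_j,\ N(0,V)\Big)\le \frac CV\sum_j\mathbb EX_j^4 .$$

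**Lemma A.2 (Brascamp and Lieb, 1976).** If $F$ is $\lambda$-strongly convex and $\vartheta>0$, the density proportional to $e^{-F/\vartheta}$ has covariance at most $(\vartheta/\lambda)I$.

Call an unbiased gradient estimator *$(\nu,B)$-Gaussian* if, at every point, its noise is within squared $W_2$ distance $C_0\nu^2/B$ of $N(0,\nu^2I/d)$. Here $C_0$ is a sufficiently large universal constant. The variance of such an estimator is at most $\bar\nu^2=O(\nu^2)$.

**Lemma A.3.** Let Assumptions 2 and 3 hold, and put $s=\sigma/\sqrt d$.

1. The estimator $\tilde g$ of Algorithm 1 is $(\nu,B)$-Gaussian with $\nu^2=2\sigma^2/B$.
2. The estimator $g+B^{1/4}sZ$ is $(\nu,B)$-Gaussian with $\nu^2=\sqrt B\sigma^2$.

*Proof.* Both are unbiased because $Z$ is centered and independent of the gradients. By Assumption 3 we may couple each coordinate separately. Let $\xi$ be the noise in one coordinate, so $\mathbb E\xi^4\le s^4$ and $a^2:=\mathbb E\xi^2\le s^2$.

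For part 1, the sample variance satisfies $\mathbb E(v-a^2)^2\le2s^4/B$. Since $2s^2-a^2\ge s^2$,
$$\mathbb E\Big(\sqrt{(2s^2-v)_+}-\sqrt{2s^2-a^2}\Big)^2\le\frac{2s^2}{B}.$$
Replacing $v$ by $a^2$ therefore changes the estimator by at most $2s^2/B^2$ in mean square.

After this replacement, its noise has the law of $B^{-1}\sum_{j\le B}(\xi_j+\sqrt{2s^2-a^2}\,Z_j)$. The terms in parentheses are independent, with variance $2s^2$ and fourth moment $O(s^4)$. By Lemma A.1, the squared distance to $N(0,2s^2/B)$ is $O(s^2/B^2)$.

For part 2, split the added Gaussian into arbitrarily many independent pieces. Lemma A.1 bounds the squared distance to $N(0,a^2+\sqrt Bs^2)$ by $O(s^2/\sqrt B)$. Removing $a^2$ from the variance costs at most $s^2/(4\sqrt B)$ in squared distance.

In both parts, sum over the $d$ coordinates. ∎

## Appendix B. Proof for Adaptive Workers

### B.1 Overview and Main Theorem

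**Theorem B.1.** Let Assumption 1 hold and let $2\le B\le\min\{M,R\}$. Run Algorithm 1 with $J$ calls per round to any $(\nu,B)$-Gaussian estimator. If
$$J\ge12B\log(16R)\,(1+L/\lambda),\tag{B.1}$$
then
$$\mathbb Ef(\hat x)-f_*\le\frac{25\lambda\|x_0-x_*\|^2}{R^2}+O\Big(\frac{\nu^2R\log^2(JR)}{\lambda JB}\Big).$$

*Proof of Theorem 1.* By Lemma A.3, $\nu^2/J\le4\sigma^2/K$. Since $B\le R$, the chosen $\lambda$ satisfies
$$\log(16R)\,\frac L\lambda\lesssim \frac{LD\sqrt K}{\sigma B}.$$
Thus (B.1) holds once $K$ exceeds a large multiple of $B^2\log R+B\sqrt K\,LD/\sigma$, which the hypothesis ensures. Substituting $\lambda$ in Theorem B.1 gives the claim. ∎

*Proof of Remark 2.* Use the second estimator of Lemma A.3, take $J=K$, and multiply $\lambda$ by $B^{1/4}$. These workers are linear, because the server can supply the Gaussian vectors. ∎

*Proof of Corollary 1.* Fix an integer $S\in[2,R]$ and run $\lfloor R/S\rfloor$ stages of $S$ rounds. Stage $j$ starts at $x^j$ and applies Algorithm 1 to
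$$F=f+\tau\|\cdot-x^j\|^2,\qquad B=\min\{M,S\},\qquad \lambda=\tau S^2/100 .$$
The function $F$ is $\tau$-strongly convex and $3L$-smooth, so the hypothesis on $K$ gives (B.1).

Let $p$ minimize $F$. Then $F(p)\le f(x^j)-\frac\tau2\|x^j-p\|^2$ and $\nabla f_\tau(x^j)=2\tau(x^j-p)$. Since $f\le F$, Theorem B.1 gives
$$\mathbb E[f(x^{j+1})\mid x^j]\le f(x^j)-\frac{\|\nabla f_\tau(x^j)\|^2}{16\tau}+\tilde O\Big(\frac{\sigma^2}{\tau KSB}\Big).$$
Sum over the stages and output the start of a uniformly random stage. This yields the bound
$$\tilde O\Big(\frac{\tau\Delta S}{R}+\frac{\sigma^2}{KSM}+\frac{\sigma^2}{KS^2}\Big).$$
Optimizing over $S\in[2,R]$ finishes the proof. ∎

### B.2 Preliminaries

Condition (B.1) and the choice of $\eta$ give $\eta(L+\lambda)\le1/(12B)$ and $\theta\le1/(16R)$. Define
$$F_y(x)=f(x)+\frac\lambda2\|x-y\|^2,\qquad\vartheta=\frac{\eta\nu^2}{2d},\qquad\Phi(y)=-\vartheta\log\int\frac{e^{-F_y(x)/\vartheta}}{(2\pi\vartheta/\lambda)^{d/2}}\,dx .$$
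Let $\pi_y$ have density proportional to $e^{-F_y/\vartheta}$.

**Lemma B.2.** The function $\Phi$ is convex and $\lambda$-smooth, and
$$\nabla\Phi(y)=\lambda(y-\mathbb E_{\pi_y}X)=\mathbb E_{\pi_y}\nabla f(X).$$
Moreover, $\Phi(y)\ge\min F_y\ge f_*$ and $\Phi(x_*)\le f_*+\eta\nu^2\log J$.

*Proof.* Differentiation gives the first gradient formula. The second follows from $\mathbb E_{\pi_y}\nabla F_y=0$. The Hessian is $\lambda I-(\lambda^2/\vartheta)\mathrm{Cov}(\pi_y)$, which lies between $0$ and $\lambda I$ by Lemma A.2.

For the lower bound, integrate $F_y(x)\ge\min F_y+\frac\lambda2\|x-\arg\min F_y\|^2$. For the upper bound, integrating $F_{x_*}(x)\le f_*+\frac{L+\lambda}2\|x-x_*\|^2$ gives $\Phi(x_*)\le f_*+\frac{\vartheta d}2\log(1+L/\lambda)$. Finally, $1+L/\lambda\le J$. ∎

### B.3 Proof of Contraction

For a worker anchored at $y$, let $G=\lambda(y-\mathbb Ew_J)/(1-\theta)$.

**Lemma B.3.** There is $\delta_1=O(\eta\nu^2/B)$ such that, with $\delta=\delta_1+\theta\|G\|^2/(2\lambda)$, every $y'$ satisfies
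$$\langle G-\nabla\Phi(y'),\,y-y'\rangle\ge\frac{\|G-\nabla\Phi(y')\|^2}{2\lambda}-\delta .\tag{B.2}$$
Also, the conditional variance of $\hat g_r$ is at most $V=O(\lambda\eta\nu^2/M)$.

*Proof.* Let $X_t$ be the stationary solution of
$$dX_t=-\nabla F_{y'}(X_t)\,dt+\sqrt{2\vartheta}\,dW_t .$$
The vector $-\sqrt{2\vartheta}(W_{(k+1)\eta}-W_{k\eta})/\eta$ has law $N(0,\nu^2I/d)$. Conditionally on the past, couple it optimally with the worker's noise at step $k$. The difference $e_k$ has conditional mean zero and second moment at most $C_0\nu^2/B$.

For $t\in[k\eta,(k+1)\eta]$, put
$$q_k=(w_k-y)-(X_{k\eta}-y'),\qquad s_t=X_t-X_{k\eta},$$
$$b_t=\nabla f(w_k)-\nabla f(X_t),\qquad a_t=b_t+\lambda(q_k-s_t).$$
Then $q_{k+1}=q_k-\int a_t\,dt-\eta e_k$, so
$$\mathbb E\|q_{k+1}\|^2\le\mathbb E\|q_k\|^2+\int_{k\eta}^{(k+1)\eta}\mathbb E\big[-2\langle a_t,q_k\rangle+2\eta\|a_t\|^2\big]dt+\frac{2C_0\eta^2\nu^2}{B}.$$

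We have $w_k-X_t=q_k-s_t+y-y'$ and $\langle b_t,w_k-X_t\rangle\ge\|b_t\|^2/L$. Young's inequality therefore gives
$$-2\langle a_t,q_k\rangle\le-\frac{\|b_t\|^2}L-\frac{3\lambda}2\|q_k\|^2+(L+2\lambda)\|s_t\|^2+2\langle b_t,y-y'\rangle .$$
Also $\|a_t\|^2\le3(\|b_t\|^2+\lambda^2\|q_k\|^2+\lambda^2\|s_t\|^2)$. Since $\eta(L+\lambda)\le1/12$, the bracket in the integral is at most
$$-\lambda\|q_k\|^2+3(L+\lambda)\|s_t\|^2+2\langle b_t,y-y'\rangle .$$

Integration by parts gives $\mathbb E\|\nabla F_{y'}(X_t)\|^2\le\vartheta d(L+\lambda)$. Hence
$$\mathbb E\|s_t\|^2\le2\eta^2\vartheta d(L+\lambda)+4\eta\vartheta d\le3\eta^2\nu^2 .$$
Using Lemma B.2, we obtain, for some $\delta_0=O(\eta\nu^2/B)$,
$$\mathbb E\|q_{k+1}\|^2\le(1-\eta\lambda)\mathbb E\|q_k\|^2+2\eta\big(\langle\mathbb E\nabla f(w_k)-\nabla\Phi(y'),y-y'\rangle+\delta_0\big).$$

The weights $c_k=\eta\lambda(1-\eta\lambda)^{J-1-k}/(1-\theta)$ sum to one, and the update rule gives $G=\sum_kc_k\mathbb E\nabla f(w_k)$. Unrolling yields
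$$\frac\lambda2\big(\mathbb E\|q_J\|^2-\theta\,\mathbb E\|q_0\|^2\big)\le(1-\theta)\big(\langle G-\nabla\Phi(y'),y-y'\rangle+\delta_0\big).$$

Write $A=\nabla\Phi(y')$. Then $\lambda\mathbb Eq_J=A-(1-\theta)G$, and $\lambda^2\mathbb E\|q_0\|^2\le\|A\|^2+\lambda\vartheta d$ by Lemma A.2. Now apply Jensen's inequality and the identity
$$\|A-(1-\theta)G\|^2-\theta\|A\|^2=(1-\theta)\big(\|G-A\|^2-\theta\|G\|^2\big).$$
This proves (B.2) with $\delta_1=\delta_0+\theta\eta\nu^2$, which is $O(\eta\nu^2/B)$ because $B\le R$.

For the variance, note that $x\mapsto x-\eta\nabla F_y(x)$ contracts by $1-\eta\lambda$. Two independent workers therefore satisfy
$$\mathbb E\|w_{k+1}-w_{k+1}'\|^2\le(1-\eta\lambda)\mathbb E\|w_k-w_k'\|^2+2\eta^2\bar\nu^2 .$$
So $w_J$ has variance at most $\eta\bar\nu^2/\lambda$. Averaging over $M$ workers gives the bound on $V$. ∎

### B.4 Proof of Descent

**Lemma B.4.** We have $\|G-\nabla\Phi(y)\|^2\le2\lambda\delta$. Moreover, for every $y'$,
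$$\Phi(y)\le\Phi(y')+\langle G,y-y'\rangle+(1+\log R)\delta+\frac{\lambda\|y-y'\|^2}{2R^2}.$$

*Proof.* The first claim is (B.2) at $y'=y$.

For the second, let $\varphi(t)=\Phi(y+t(y'-y))-t\langle G,y'-y\rangle$. Applying (B.2) at $y+t(y'-y)$ gives $\varphi'(t)\ge-\delta/t$. Convexity gives $\varphi'(t)\ge\varphi'(0)\ge-\sqrt{2\lambda\delta}\,\|y-y'\|$. Integrate the former over $[1/R,1]$ and the latter over $[0,1/R]$, then use Young's inequality. ∎

*Proof of Theorem B.1.* Fix $r\le R-2$ and condition on the earlier rounds. Lemma B.4 gives $\langle\nabla\Phi(y_r),G\rangle\ge\frac78\|G\|^2-4\lambda\delta$. By smoothness,
$$\mathbb E\Phi(x_{r+1})\le\Phi(y_r)-\frac{3\|G\|^2}{16\lambda}+\delta+\frac V{32\lambda}.$$
Expanding the update of $z_r$ gives
$$\gamma_r\langle G,z_r-x_*\rangle\le2\lambda\gamma_r^2\big(\|z_r-x_*\|^2-\mathbb E\|z_{r+1}-x_*\|^2\big)+\frac{\|G\|^2+V}{8\lambda}.$$

Combine these with Lemma B.4 at $y'=(1-\gamma_r)x_r+\gamma_rx_*$, for which $y_r-y'=\gamma_r(z_r-x_*)$. The total coefficient of $\|G\|^2$ is nonpositive, because $(2+\log R)\theta\le1/8$.

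Put $\mathcal E_r=\mathbb E\Phi(x_r)-f_*\ge0$ and $d_r=\mathbb E\|z_r-x_*\|^2$. Convexity and Lemma B.2 give
$$\mathcal E_{r+1}\le(1-\gamma_r)\mathcal E_r+2\lambda\gamma_r^2\Big[\Big(1+\frac1{4R^2}\Big)d_r-d_{r+1}\Big]+\gamma_r\eta\nu^2\log J+\delta_2,$$
where $\delta_2=(2+\log R)\delta_1+V/\lambda=O(\eta\nu^2\log(R)/B)$.

Let $\Psi_r=\frac{r(r+2)}4\mathcal E_r+2\lambda d_r$. Dividing by $\gamma_r^2$ yields
$$\Psi_{r+1}\le\Big(1+\frac1{4R^2}\Big)\Psi_r+\frac R2\eta\nu^2\log J+\frac{R^2}4\delta_2 .$$
The product of the growth factors is at most $2$, and $R^2-1\ge3R^2/4$. Hence
$$\mathcal E_{R-1}\le\frac{22\lambda\|x_0-x_*\|^2}{R^2}+O\Big(\frac{\eta\nu^2R\log(JR)}B\Big).\tag{B.3}$$

In the last round, let $y=x_{R-1}$ and $p=\arg\min F_y$. Strong convexity and smoothness give, conditionally on $y$,
$$\mathbb E\|w_{k+1}-p\|^2\le(1-\eta\lambda)\mathbb E\|w_k-p\|^2-\eta\,\mathbb E[F_y(w_k)-F_y(p)]+\eta^2\bar\nu^2 .$$
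Sum with the weights $c_k$. Using $f\le F_y$, convexity, and $\lambda\|y-p\|^2\le2(F_y(p)-f_*)$, we get
$$\mathbb E[f(\hat x)\mid y]-f_*\le(1+3\theta)(F_y(p)-f_*)+\eta\bar\nu^2 .$$
Since $F_y(p)\le\Phi(y)$ and $\theta\le1/32$, the theorem follows from (B.3). ∎

## Appendix C. Proof for Non-Adaptive Workers

### C.1 Overview and Construction

Take $x_0=0$ and set
$$N=R+1,\qquad c=\frac{N^{-1/3}}{600},\qquad C=\frac1{30c},\qquad\mu=1300c^2,\qquad\mu'=\frac c{2N^2},$$
$$\sigma_0=\frac\sigma{2\sqrt\alpha},\qquad\delta=\frac D{6N^{3/2}},\qquad\gamma=\min\Big\{\frac{c\sigma_0}{\sqrt K},\frac{L\delta}{10}\Big\},\qquad\varepsilon=\min\{c^2,\mu'/3\}.$$
Then $C\ge20$, $N\mu\le C$ and $\mu'D\le\delta/2$.

Write $x=(u,w)\in\mathbb R^n\times\mathbb R^n$, where $n$ is a large multiple of $N$. Throughout, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, uniformly over algorithms.

**The objective.** Split the $u$-coordinates into $N$ equal blocks. Independently, draw $v_j$ uniformly from the unit sphere of block $j$, and $s_j$ uniformly from $\{\pm1\}^n$. Let $\rho=n^{-1/4}$, and let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'=\mathrm{clip}(\cdot,\rho)$. Define
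$$Q_j(w)=\sum_{l=1}^ns_{jl}\,\psi(w_l),\qquad\chi_j(w)=\|w\|\,Q_j(w/\|w\|),\qquad\chi_j(0)=0 .$$
The links are
$$h_j(x)=\gamma\Big[\max\{-\langle v_j,u\rangle,-6N\delta\}+C\|w\|+\chi_j(w)+(N+1-j)(\mu\|w\|+\mu'\|u\|)-j\delta\Big].$$
Set
$$f(x)=\min_y\ \max_{j\le N}h_j(y)+\frac L2\|x-y\|^2 .$$
The minimizing $y=(y_u,y_w)$ is the *proximal point* of $x$. A link is *active* at $x$ if it attains the maximum at $y$.

**The oracle.** The *type* of $x$ is the largest $j$ for which link $j$ is active or $\chi_j(w)>c^2\|w\|$.

For a worker's $k$th query in a round, prepare vectors $\zeta_{k,1},\dots,\zeta_{k,N}$, independent given the signs. The coordinates of $\zeta_{k,j}$ are independent $N(0,2/n)$ where $s_{jl}=1$, and zero elsewhere. If the query has type $j$, return
$$\nabla f(x)+\sigma_0(0,\zeta_{k,j}).$$
The noise coordinates are independent Gaussians of variance at most $4\sigma_0^2/d$. Assumptions 2 and 3 therefore hold.

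**The truncated run.** In the *truncated run*, round $i$ uses only links $1,\dots,i$, both for the objective and for the type. Its first $i$ rounds are independent of $(v_j,s_j)_{j>i}$. We show that it equals the true run with probability $1-o(1)$.

### C.2 Preliminaries

The map $\nabla Q_j(w)=s_j\odot\mathrm{clip}(w,\rho)$ is $1$-Lipschitz and vanishes at zero. With $\omega=w/\|w\|$,
$$\nabla\chi_j(w)=\nabla Q_j(\omega)+\big(Q_j(\omega)-\langle\nabla Q_j(\omega),\omega\rangle\big)\omega .\tag{C.1}$$
The scalar in parentheses is at most $1/2$ in absolute value, since $|\psi(t)-t\psi'(t)|\le t^2/2$. In particular, $\chi_j$ is $2$-Lipschitz.

**Lemma C.1.** Assumption 1 holds. If $|\langle v_N,u\rangle|\le\mu'\|u\|$, then $f(u,w)-f_*\ge\gamma N\delta$.

*Proof.* The function $H(\omega)=Q_j(\omega)+\frac12\|\omega\|^2+C-\frac12$ is convex, so its perspective $tH(w/t)$ is jointly convex. On the unit ball,
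$$H(\omega)-\langle\nabla H(\omega),\omega\rangle\ge C-\tfrac52>0 .$$
Thus the perspective increases in $t$ for $t\ge\|w\|$, and
$$C\|w\|+\chi_j(w)=\inf_{t>\|w\|}tH(w/t)$$
is convex. It follows that $f$ is convex and $L$-smooth, with the same minimum and minimizers as $\max_jh_j$.

Replace $w$ by $0$ and $u$ by $\sum_jt_jv_j$, where $t_j$ is $\langle v_j,u\rangle$ truncated to $[0,6N\delta]$. This increases no link. Hence a minimizer exists with norm at most $6N^{3/2}\delta=D$. Taking all $t_j=6N\delta$ gives $f_*\le-\frac52\gamma N\delta$.

Finally, $h_N$ dominates the $2\gamma$-Lipschitz function $\gamma(-\langle v_N,u\rangle+\mu'\|u\|-N\delta)$. Under the stated condition,
$$f(u,w)\ge-\gamma N\delta-2\gamma^2/L\ge-\tfrac32\gamma N\delta .\qquad∎$$

**Lemma C.2.** For the objective with any number of links, $\nabla f(x)=\lambda x+e$ with a scalar $\lambda$ and a vector $e=(e^u,e^w)$ such that
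$$0\le\lambda\le L,\qquad\lambda\|w\|\le\frac{\gamma}{10c},\qquad\|e^w\|\le\gamma .$$
If $w=0$, then $e^w=0$. Otherwise there are weights $p_j'\ge0$, supported on the active links and summing to at most one, with
$$\Big\|e^w-\gamma\sum_jp_j'\nabla Q_j(w/\|w\|)\Big\|\le90\gamma c .\tag{C.2}$$

*Proof.* The gradient $L(x-y)$ is a convex combination of subgradients of active links at $y$. Call its weights $p_j$.

If $y_w=0$, take $\lambda=L$ and $p'=0$. Then $e^w=0$ and $L\|w\|\le\gamma(2C+2)\le3\gamma C=\gamma/(10c)$.

Otherwise let $\omega=y_w/\|y_w\|$ and $q=\sum_jp_j\nabla Q_j(\omega)$, so $\|q\|\le1$. By (C.1),
$$\nabla_wf(x)=b\,\omega+\gamma q,\qquad C-\tfrac12\le b/\gamma\le2C+\tfrac12 .$$
Put $t=\|y_w\|+b/L$ and $\lambda=b/t\le L$. Then
$$w=t\omega+\gamma q/L\ne0,\qquad e^w=\gamma(1-\lambda/L)q,\qquad\lambda\|w\|\le b+\gamma\le3\gamma C .$$
Moreover, $\|w/t-\omega\|\le\gamma/b$, so $\big\|w/\|w\|-\omega\big\|\le3/C=90c$. This proves (C.2) with $p_j'=(1-\lambda/L)p_j$. ∎

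### C.3 A Good Event

Fix one worker in round $i$ of the truncated run. Define three subspaces:

- $\mathcal U$ is spanned by $v_1,\dots,v_{i-1}$ and the $u$-parts of the server's vectors;
- $\mathcal W$ is spanned by the $w$-parts of the server's vectors;
- $\mathcal W'=\mathcal W+\mathrm{span}\{\zeta_{k,j}:k\le K,\ j<i\}$.

Let $\mathcal Z$ consist of all vectors of norm at most $4$ that occur in some recursion
$$z_k=b_k+\sum_{l<k}\sum_{j<i}t_{klj}\nabla Q_j(z_l),\qquad k\le K,\tag{C.3}$$
with $b_k\in\mathcal W'$, $\|b_k\|\le2$ and $|t_{klj}|\le1$. This set is independent of $s_i$ and of the vectors $\zeta_{k,i}$.

**Lemma C.3.** The following hold with probability $1-o(1)$.

- **(G1)** For all $u\in\mathcal U$, we have $|\langle v_i,u\rangle|\le\varepsilon\|u\|$.
- **(G2)** For all $w_0\in\mathcal W$ and all $\beta$, the quantity $\|w_0+\sum_{k\le K,\,j\le i}\beta_{kj}\zeta_{k,j}\|^2$ is within a factor $1\pm\varepsilon$ of $\|w_0\|^2+\|\beta\|^2$.
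- **(G3)** For all $z\in\mathcal Z$ and $\|\beta\|\le2$, we have $Q_i(z+\sum_k\beta_k\zeta_{k,i})\ge\|\beta\|^2/2-\varepsilon$.
- **(G4)** For each query $(u,w)$, its truncated proximal point $y$, and each $j>i$,
$$|\chi_j(w)|\le\varepsilon\|w\|,\qquad|\chi_j(y_w)|\le\varepsilon\|y_w\|,\qquad|\langle v_j,y_u\rangle|\le\varepsilon\|y_u\| .$$

*Proof.* The spaces $\mathcal U$ and $\mathcal W$ have bounded dimension and are fixed before round $i$. The expected squared projections of $v_i$ and of each $\zeta_{k,j}$ on them are $o(1)$. The Gram matrix of the $\zeta_{k,j}$ tends to the identity in probability. This proves (G1) and (G2).

For fixed $z$, the variable $Q_j(z)$ is centered with variance $\sum_l\psi(z_l)^2\le\rho^2\|z\|^2$. For fixed $u$, we have $\mathbb E\langle v_j,u\rangle^2\le N\|u\|^2/n$. The queries and truncated proximal points are independent of $(v_j,s_j)$ for $j>i$, so Chebyshev's inequality gives (G4).

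For (G3), first fix $z$ and $\beta$, and put $\xi=\sum_k\beta_k\zeta_{k,i}$. This vector is supported where $s_{il}=1$. With probability $1-o(1)$, it satisfies $\|\xi\|_\infty=O(\sqrt{\log n/n})\le\rho/2$. Since $\psi$ is convex, and quadratic on $[-\rho,\rho]$,
$$Q_i(z+\xi)\ge Q_i(z)+\langle\mathrm{clip}(z,\rho),\xi\rangle+\frac12\sum_{l:\,|z_l|\le\rho/2}\xi_l^2 .$$
The first two terms are centered with variance $o(1)$. The last sum omits at most $64\sqrt n$ coordinates, so it tends to $\|\beta\|^2$ in probability. These estimates are uniform in $z$ and $\beta$.

The recursion (C.3) is a Lipschitz function of a bounded parameter set. Neither the dimension of that set nor the Lipschitz constant grows with $n$. Thus, at any fixed accuracy, $\mathcal Z$ has a net whose size is bounded independently of $n$. On (G2), both sides of (G3) are $O(1)$-Lipschitz in $(z,\beta)$. A union bound over a net completes the proof. ∎

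### C.4 Proof of One Link per Round

**Lemma C.4.** Under (G1)–(G4), the true and truncated oracles agree on every query of the worker.

*Proof.* In this proof, gradients and types refer to the truncated objective. Call a query *fresh* if it has type $i$, and *old* otherwise.

For $u=u_0+\pi v_i$ with $u_0\in\mathcal U$, write $\pi(u,w)=\pi$. By (G1), this linear functional is well defined and
$$|\pi|\le2\|u\|,\qquad|\langle v_i,u\rangle-\pi|\le2\varepsilon\|u\| .\tag{C.4}$$

At such a point, $\nabla_uf=-\gamma\sum_{j\le i}p_j''v_j+m$. Here $0\le p_j''\le p_j$ and $\|m\|\le\gamma N\mu'$, and $m$ is a nonnegative multiple of $y_u$ unless $y_u=0$. The identity $u=y_u+\nabla_uf/L$ shows that $m$ and $y_u$ lie in $\mathcal U+\mathbb Rv_i$. So the $u$-parts of all queries and answers stay in this space, and
$$|\pi(\nabla f(x))|\le\gamma(p_i+c).\tag{C.5}$$

Let $x_k$ be the $k$th query, and let $e_k$ come from Lemma C.2. We construct $z_k\in\mathcal Z$ following (C.3), and prove by induction that
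$$\|e_k^w\|+|\pi(e_k)|\le3\gamma .\tag{C.6}$$
For old queries we also prove
$$e_k^w=\gamma\sum_{j<i}p_{kj}'\nabla Q_j(z_k)+r_k,\qquad\|r_k\|+|\pi(e_k)|\le300\gamma c .\tag{C.7}$$

*Step 1: Decompose the query.* Let $\zeta_l$ be the noise vector used at query $l$. Subtracting a multiple of $x_l$ from the $l$th answer does not change the worker's span. Hence $x_k=(u,w)$ can be written as
$$x_k=(u_0,w_0)+\sum_{l<k}\beta_l\big((0,\zeta_l)+e_l/\sigma_0\big),\qquad(u_0,w_0)\in\mathcal U\times\mathcal W .$$
By Cauchy–Schwarz, $\|\sum_l\beta_le_l^w\|/\sigma_0\le c\|\beta\|$. So (G2) gives
$$\|w\|\ge0.9\,\big(\|w_0\|^2+\|\beta\|^2\big)^{1/2}.$$

If $w=0$, then $\beta=0$ and $\pi(x_k)=0$. Take $z_k=0$. Then (C.5) gives (C.6) and (C.7), and we proceed to Step 4.

Otherwise let a hat denote division by $\|w\|$, so $\|\hat\beta\|\le2$. Let $a$ be the norm of $\hat\beta$ restricted to fresh queries. Define
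$$z_k=\hat w_0+\sum_{l\text{ old}}\hat\beta_l\Big(\zeta_l+\frac\gamma{\sigma_0}\sum_{j<i}p_{lj}'\nabla Q_j(z_l)\Big).$$
By (G2), this has the form (C.3). The induction hypotheses and Cauchy–Schwarz give
$$\hat w=z_k+\sum_{l\text{ fresh}}\hat\beta_l\zeta_{l,i}+\bar e,\qquad\|\bar e\|+|\pi(\hat x_k)|\le3ca+600c^2\le7c .\tag{C.8}$$
In particular, $\|z_k\|\le4$, so $z_k\in\mathcal Z$.

*Step 2: Charge for fresh noise.* The function $Q_i$ is $2$-Lipschitz on the ball of radius $2$. Thus (G3) and (C.8) yield
$$Q_i(\hat w)-|\pi(\hat x_k)|\ge\frac{a^2}2-6ca-1201c^2\ge\frac{a^2}4-1237c^2 .\tag{C.9}$$

*Step 3: Close the induction.* By Lemma C.2 and (C.5),
$$|\pi(e_k)|\le\gamma(p_i+c)+\frac\gamma{10c}|\pi(\hat x_k)| .$$
With (C.8) and $\|e_k^w\|\le\gamma$, this proves (C.6).

If the query is old, then $p_i=0$ and $Q_i(\hat w)\le c^2$. By (C.9), $a\le71c$. Then (C.8) gives
$$\|\hat w-z_k\|\le80c,\qquad|\pi(\hat x_k)|\le813c^2 .$$
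Hence $\|r_k\|\le170\gamma c$ by (C.2), and $|\pi(e_k)|\le83\gamma c$. This proves (C.7).

*Step 4: Later links stay hidden.* Define the positively homogeneous function
$$\Theta(u,w)=\chi_i(w)-|\pi(u,w)|+1250c^2\|w\| .$$
We have $\Theta(x_k)\ge0$, by (C.9) or directly when $w=0$. The proximal point is $y=(1-\lambda/L)x_k-e_k/L$. Since $\Theta$ is $3$-Lipschitz in $w$ and $1$-Lipschitz in $\pi$, inequality (C.6) gives $\Theta(y)\ge-9\gamma/L$.

For $j>i$, (C.4) and (G4) now give
$$\frac{h_i(y)-h_j(y)}\gamma\ge\Theta(y)+(50c^2-\varepsilon)\|y_w\|+(\mu'-3\varepsilon)\|y_u\|+\delta>0 .$$
Restoring the later links therefore changes neither the proximal point nor the active links. By (G4), it does not change the type either. ∎

*Proof of Theorem 2.* Take a union bound in Lemma C.3 over the $MR$ pairs of a worker and a round. By Lemma C.4, the true and truncated runs coincide with probability $1-o(1)$.

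The truncated output is independent of $v_N$, so it satisfies the condition of Lemma C.1 with probability $1-o(1)$. For large $n$, the error averaged over instances is therefore at least
$$\frac{\gamma N\delta}2\gtrsim\min\Big\{\frac{LD^2}{N^2},\ \frac{c\,\sigma D}{\sqrt{KN}}\Big\}.$$
Some fixed instance has at least this expected error. Substitute $c=N^{-1/3}/600$ and $N=R+1$. ∎

## Appendix D. Failure of Local Updates with Dependent Coordinates

*Proof of Theorem 3.* Keep $N,\delta,\mu',\sigma_0$ from Appendix C. Now set $d=n^2$ and
$$\gamma=\min\Big\{\frac{\sigma_0}{5\sqrt K},\frac{L\delta}{10}\Big\}.$$

**The instance.** Draw mutually orthogonal $n$-dimensional subspaces $E_1,\dots,E_N$ uniformly at random, with projections $\Pi_j$. Draw $v_j$ uniformly from the unit sphere of $E_j$. Define $f$ as before from the links
$$h_j(x)=\gamma\Big[\max\{-\langle v_j,x\rangle,-6N\delta\}+\tfrac12\|\Pi_jx\|+(N+1-j)\mu'\|x\|-j\delta\Big].$$
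These links are convex and $2\gamma$-Lipschitz. The last two paragraphs of the proof of Lemma C.1 apply with $u=x$, so both conclusions of that lemma hold.

The noise is $\sigma_0\Pi_jZ/\sqrt n$, where $j$ is the largest active link. By concentration on the sphere, all diagonal entries of all $\Pi_j$ are at most $2n/d$ with probability $1-Nde^{-\Omega(n)}$. On this event Assumption 2 holds.

**One worker cannot find the new direction.** Consider one worker in round $i$ of the truncated run. We claim that, with probability $1-o(1)$, all its queries satisfy
$$|\langle v_i,x\rangle|\le\tfrac12\|\Pi_ix\| .\tag{D.1}$$

Condition on the earlier rounds, the algorithm's randomness, $E_1,\dots,E_i$ and $v_1,\dots,v_{i-1}$. Then $v=v_i$ is still uniform on the unit sphere of $E_i$.

Let $y$ be the proximal point of $x$. If $\Pi_iy=0$, then $\Pi_i\nabla f(x)=L\Pi_ix$. Otherwise $\Pi_i\nabla f(x)=t\,\Pi_iy-\gamma pv$ with $t\ge0$ and $p\in[0,1]$. Substituting $y=x-\nabla f(x)/L$, we obtain in both cases
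$$\nabla f(x)=a-\kappa\gamma v,\qquad a\in\mathbb R\,\Pi_ix+E_i^\perp,\qquad0\le\kappa\le1,$$
with $\kappa=0$ unless link $i$ is active.

Any two unit vectors of $E_i$ with the same inner product with $x$ are related by an orthogonal map fixing $x$ and $E_i^\perp$ pointwise. Hence $a$, $\kappa$ and the active links can be taken to depend on $v$ only through $\langle v,x\rangle$.

Let $Y_k=\gamma v+\sigma_0\Pi_iZ_k/\sqrt n$ for $k\le K$. If link $i$ is active at the $k$th query, the answer has the same conditional law as
$$a-\kappa Y_k+\sqrt{1-\kappa^2}\,\sigma_0\Pi_iZ_k'/\sqrt n ,$$
with a new standard Gaussian $Z_k'$. If it is inactive, the answer is $a$ plus noise of a known law. The worker can therefore be simulated from $Y_1,\dots,Y_K$ and the successive numbers $\langle v,x_k\rangle$.

With probability $1-o(1)$, every $\beta\in\mathbb R^K$ satisfies
$$\Big|\Big\langle v,\sum_k\beta_kY_k\Big\rangle\Big|\le\Big(\frac15+o(1)\Big)\sigma_0\|\beta\|,\qquad\Big\|\sum_k\beta_kY_k\Big\|\ge\Big(\frac45-o(1)\Big)\sigma_0\|\beta\| .$$
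So the projection of $v$ on the span of the $Y_k$ has norm at most $1/4+o(1)$.

Reveal this projection to the simulator. The likelihood of the $Y_k$ depends on $v$ only through it, so the remaining component of $v$ has a uniformly random direction. After each query, the same holds in the orthogonal complement, within $E_i$, of the $Y_k$ and the projected queries so far. Each query thus adds at most $1/(n-2K)$, in expectation, to the squared norm of the revealed projection. Markov's inequality proves (D.1).

**Later links stay hidden.** For $j>i$, the space $E_j$ is uniform in $(E_1+\dots+E_i)^\perp$ given the first $i$ subspaces and truncated rounds. With probability $1-o(1)$, every proximal point in round $i$ therefore satisfies $\|\Pi_jy\|\le\mu'\|y\|/2$. Using (D.1) and $\|y-x\|\le2\gamma/L$,
$$\frac{h_i(y)-h_j(y)}\gamma\ge-\langle v_i,y\rangle+\frac12\|\Pi_iy\|-\frac32\|\Pi_jy\|+\mu'\|y\|+\delta\ge\delta-\frac{3\gamma}L>0 .$$

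By a union bound, the true and truncated runs coincide with probability $1-o(1)$. The truncated output also satisfies $|\langle v_N,\hat x\rangle|\le\mu'\|\hat x\|$ with probability $1-o(1)$. For large $n$, some instance satisfying Assumptions 1 and 2 therefore has expected error at least
$$\frac{\gamma N\delta}2\gtrsim\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{KR}}\Big\}.\qquad∎$$
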